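# A Short Proof of the Error Bounds for Robust Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Gu, Gui and Han on robust tensor decomposition, which bounds the Frobenius errors of a low-rank tensor and of a sparse corruption separately. The proof takes the trace against one orthogonal matrix that is close to the identity, and this single step handles both regularizers. It needs no splitting of the error, no decomposability, no subdifferential formula and no singular value perturbation theorem. The resulting bounds have a smaller rank term and allow regularization parameters half as large. We also show that the two cone constants in the original assumption must be chosen to fit the solution: if they are fixed in advance, the theorem is false.

## 1 Introduction

Multiway data such as images and video are often close to low rank, apart from a few entries that are badly wrong. A model for such data has a low-rank tensor $\mathcal W^*$ and a sparse tensor $\mathcal V^*$ in $\mathbb R^{n_1\times\cdots\times n_K}$, observed through

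$$\mathbf y=\mathfrak X(\mathcal W^*+\mathcal V^*)+\boldsymbol\epsilon\in\mathbb R^M, \tag{1}$$

where $\mathfrak X$ is a linear map and $\boldsymbol\epsilon$ is noise. Gu, Gui and Han [5] analyzed the estimator

$$(\widehat{\mathcal W},\widehat{\mathcal V})\in\arg\min_{\mathcal W,\mathcal V}\ \frac1{2M}\|\mathbf y-\mathfrak X(\mathcal W+\mathcal V)\|_2^2+\lambda\|\mathcal W\|_{S_1}+\mu\|\mathcal V\|_1, \tag{2}$$

where $\lambda,\mu>0$, $\|\cdot\|_{S_1}$ is the overlapped Schatten-1 norm, and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. Their main result [5, Theorem 2] bounds the error of each component under a restricted eigenvalue assumption.

We ask how much of the structure of these two norms the result really needs. One fact is enough: the triangle inequality for the trace norm has little slack when one summand has low rank. Optimality bounds the squared prediction error by this slack, and a single trace computation bounds the slack.

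Section 2 compares this argument with earlier ones, and Section 3 fixes notation. The results are stated in Section 4, and the main theorem is proved in Section 5. Section 6 concludes. The appendix proves the supplementary statements, none of which is used for the main theorem.

## 2 Related Work

Bounds of this type are usually obtained in one of three ways.

The first uses decomposability. [10] split a perturbation of a rank-$r$ matrix into a part of rank at most $2r$ and a part on which the trace norm is additive. [8] developed this into a general method, [1] and [13] applied it to sums of structured components, and [11] applied it to tensors. The chain of results in [5] follows this route. It splits the error in every mode, bounds the rank of one part, uses additivity for the other, and makes a separate support decomposition for the $\ell_1$ norm.

The second uses subgradients. [6] combined first-order optimality with the formula of [12] for the subdifferential of the trace norm, and then projected both the error and the noise.

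The third uses Mirsky's theorem [7] that $\sum_j|\sigma_j(\mathbf X)-\sigma_j(\mathbf Y)|\le\|\mathbf X-\mathbf Y\|_{S_1}$. [9] used it to reduce matrix recovery to vector recovery, and [14] recently used it for the matrix Lasso. This route is the closest to ours, but it leaves the matrix part of the work to Mirsky's theorem.

The inequality in our Lemma 1 is not new, since it follows from Mirsky's theorem. Our contribution is its direct proof, for which we know no earlier source, and the reduction of the whole theorem to it. Several supporting ideas are borrowed. Testing the trace norm against a matrix of spectral norm one is standard, and our dimension count is a relative of the rank bound in [10]. The use of first-order optimality follows [6], and inequality (4) below is from [11]. The final restricted eigenvalue step is that of [2], in the two-component form used by [4] and [5].

## 3 Notation and Background

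For a matrix, $\|\cdot\|_{S_1}$ is the sum of its singular values and $\|\cdot\|_{S_\infty}$ is the largest one. For matrices and tensors, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise. The mode-$k$ unfolding $\mathbf A_{(k)}$ arranges the entries of a tensor $\mathcal A$ in a matrix whose rows are labeled by the $k$-th index. Unfolding preserves inner products. Put

$$\|\mathcal A\|_{S_1}=\frac1K\sum_{k=1}^K\|\mathbf A_{(k)}\|_{S_1},\qquad \|\mathcal A\|_{\rm mean}=\frac1K\sum_{k=1}^K\|\mathbf A_{(k)}\|_{S_\infty}.$$

Expanding $\mathbf A$ in its singular value decomposition gives

$$|\langle\mathbf Z,\mathbf A\rangle|\le\|\mathbf Z\|_{S_\infty}\|\mathbf A\|_{S_1}. \tag{3}$$

Apply (3) in each mode, take square roots, average over the modes and use Cauchy–Schwarz. This gives

$$|\langle\mathcal Z,\mathcal A\rangle|\le\|\mathcal Z\|_{\rm mean}\|\mathcal A\|_{S_1}. \tag{4}$$

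Let $r_k$ be the rank of $\mathbf W^*_{(k)}$, let $S$ be the support of $\mathcal V^*$, and put

$$\rho=\frac1K\sum_{k=1}^K\sqrt{r_k},\qquad s=|S|,\qquad \mathcal Z=\frac{\mathfrak X^*(\boldsymbol\epsilon)}M,$$

where $\mathfrak X^*$ is the adjoint of $\mathfrak X$. Fix any solution of (2). Its two estimation errors and its prediction error are

$$\Delta=\widehat{\mathcal W}-\mathcal W^*,\qquad \mathcal D=\widehat{\mathcal V}-\mathcal V^*,\qquad q=\frac{\|\mathfrak X(\Delta+\mathcal D)\|_2}{\sqrt M}.$$

The remaining notation serves only to state and discuss the assumption of [5]. Let $\mathbf P_k$ and $\mathbf Q_k$ be the orthogonal projectors onto the column and row spaces of $\mathbf W^*_{(k)}$, and set

$$\mathbf A_k''=(\mathbf I-\mathbf P_k)\mathbf A_{(k)}(\mathbf I-\mathbf Q_k),\qquad \mathbf A_k'=\mathbf A_{(k)}-\mathbf A_k''.$$

We write $\mathcal B_S$ for the tensor $\mathcal B$ with its entries outside $S$ set to zero.

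## 4 Main Results

We first state bounds that hold for a fixed noise vector and an arbitrary $\mathfrak X$, and then specialize to Gaussian denoising.

### 4.1 Deterministic Bounds

The starting point is a reverse triangle inequality.

**Lemma 1.** *If $\mathbf A$ and $\mathbf H$ are real matrices of the same size and $\mathbf A$ has rank $r$, then*

$$\|\mathbf A\|_{S_1}+\|\mathbf H\|_{S_1}-\|\mathbf A+\mathbf H\|_{S_1}\le3\sqrt r\,\|\mathbf H\|_F.$$

For diagonal matrices this is a statement about the $\ell_1$ norm, with sparsity in place of rank. It therefore covers both penalties in (2), and gives a prediction bound with no condition on $\mathfrak X$.

**Theorem 1.** *If $\lambda\ge\|\mathcal Z\|_{\rm mean}$ and $\mu\ge\|\mathcal Z\|_\infty$, then*

$$q^2\le3\lambda\rho\,\|\Delta\|_F+3\mu\sqrt s\,\|\mathcal D\|_F.$$

To pass from prediction to estimation, [5] uses the cone

$$\Omega=\Big\{(\mathcal A,\mathcal B):\ \sum_k\|\mathbf A_k''\|_{S_1}\le\beta_1\sum_k\|\mathbf A_k'\|_{S_1},\quad \|\mathcal B_{S^c}\|_1\le\beta_2\|\mathcal B_S\|_1\Big\}.$$

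There $\beta_1,\beta_2$ are given no numerical values. They are introduced in [5, Lemma 1] as numbers, at least 3, for which $(\Delta,\mathcal D)$ satisfies these two inequalities. Equivalently, they are any numbers with

$$\beta_1\ge\max\Big\{3,\frac{\sum_k\|\boldsymbol\Delta_k''\|_{S_1}}{\sum_k\|\boldsymbol\Delta_k'\|_{S_1}}\Big\},\qquad \beta_2\ge\max\Big\{3,\frac{\|\mathcal D_{S^c}\|_1}{\|\mathcal D_S\|_1}\Big\}, \tag{5}$$

where $0/0=0$. We allow every such choice. If a ratio is infinite, no finite constant exists. We cover that case too, by taking $\beta_i=\infty$ and omitting the corresponding constraint from $\Omega$. Thus (5) can always be met, and it gives $(\Delta,\mathcal D)\in\Omega$.

**Assumption 1** ([5]). *With $\beta_1,\beta_2$ as in (5), there are $\kappa_1,\kappa_2>0$ such that every $(\mathcal A,\mathcal B)\in\Omega$ satisfies*

$$\max\{\kappa_1\|\mathcal A\|_F,\ \kappa_2\|\mathcal B\|_F\}\le\frac{\|\mathfrak X(\mathcal A+\mathcal B)\|_2}{\sqrt M}. \tag{6}$$

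The constants in [5] are the largest $\kappa_1,\kappa_2$ with this property. We can now state the main theorem.

**Theorem 2.** *Suppose that Assumption 1 holds, $\lambda\ge\|\mathfrak X^*(\boldsymbol\epsilon)\|_{\rm mean}/M$ and $\mu\ge\|\mathfrak X^*(\boldsymbol\epsilon)\|_\infty/M$. Then*

$$\|\widehat{\mathcal W}-\mathcal W^*\|_F\le\frac3{\kappa_1}\left(\frac1K\sum_{k=1}^K\frac{\lambda\sqrt{r_k}}{\kappa_1}+\frac{\mu\sqrt s}{\kappa_2}\right), \tag{7}$$

$$\|\widehat{\mathcal V}-\mathcal V^*\|_F\le\frac3{\kappa_2}\left(\frac1K\sum_{k=1}^K\frac{\lambda\sqrt{r_k}}{\kappa_1}+\frac{\mu\sqrt s}{\kappa_2}\right). \tag{8}$$

This contains [5, Theorem 2], whose thresholds for $\lambda$ and $\mu$ are twice ours and whose bounds have $\sqrt{2r_k}$ in place of $\sqrt{r_k}$.

One might instead read [5] as allowing constants fixed in advance, such as $\beta_1=\beta_2=3$, regardless of (5). Under that reading the theorem is false.

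**Proposition 1.** *Fix any finite $\beta_1,\beta_2\ge3$. There are instances of (1), all with the same $\mathfrak X,\mathcal W^*,S,\boldsymbol\epsilon$ and the same parameters $\lambda\ge2\|\mathcal Z\|_{\rm mean}$ and $\mu\ge2\|\mathcal Z\|_\infty$, such that (6) holds on $\Omega$ with fixed $\kappa_1,\kappa_2>0$ while $\|\widehat{\mathcal V}-\mathcal V^*\|_F$ is arbitrarily large.*

For a hypothesis that does not refer to the solution, one can merge the two constraints, as [1] does for matrices.

**Corollary 1.** *Let $\lambda\ge2\|\mathcal Z\|_{\rm mean}$ and $\mu\ge2\|\mathcal Z\|_\infty$. Suppose that (6) holds, with $\kappa_1,\kappa_2>0$, for all $(\mathcal A,\mathcal B)$ such that*

$$\frac\lambda K\sum_k\|\mathbf A_k''\|_{S_1}+\mu\|\mathcal B_{S^c}\|_1\le3\Big(\frac\lambda K\sum_k\|\mathbf A_k'\|_{S_1}+\mu\|\mathcal B_S\|_1\Big). \tag{9}$$

*Then every solution of (2) satisfies (7) and (8).*

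### 4.2 Noisy Tensor Decomposition

Let $\mathfrak X$ be vectorization, so that $M=N=n_1\cdots n_K$, and assume $N\ge2$. Let the noise entries be independent $N(0,\sigma^2)$ variables. Put $m_k=\sqrt{n_k}+\sqrt{N/n_k}$ and $\bar m=\frac1K\sum_km_k$.

**Corollary 2.** *Take $\lambda=2\sigma\bar m/N$ and $\mu=8\sigma\sqrt{\log N}/N$. With probability at least $1-\sum_ke^{-m_k^2/2}-1/N$, every solution for which Assumption 1 holds satisfies*

$$\max\{\kappa_1\|\Delta\|_F,\ \kappa_2\|\mathcal D\|_F\}\le\frac{6\sigma}N\left(\frac{\bar m\rho}{\kappa_1}+\frac{4\sqrt{s\log N}}{\kappa_2}\right).$$

Suppose that $K\ge2$, all $n_k=n$, all $r_k=r$, and $\kappa_1,\kappa_2$ are of order $N^{-1/2}$. Then both errors are $O(\sigma\sqrt{rn^{K-1}}+\sigma\sqrt{Ks\log n})$, the rate stated in [5].

## 5 Proof of the Main Theorem

**Proof of Lemma 1.** Pad both matrices with zeros to make them square. By the polar decomposition, we may multiply both on the left by one orthogonal matrix so that $\mathbf H$ becomes symmetric positive semidefinite. These operations preserve the norms and the rank, and now $\operatorname{tr}\mathbf H=\|\mathbf H\|_{S_1}$.

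Let $\mathbf A=\sum_{j=1}^r\sigma_j\mathbf u_j\mathbf v_j^\top$ be a singular value decomposition, and let $L$ be the span of all the $\mathbf u_j$ and $\mathbf v_j$. Extending each of the two families to an orthonormal basis of $L$ gives an orthogonal matrix $\mathbf O$ that sends each $\mathbf u_j$ to $\mathbf v_j$ and is the identity on $L^\perp$. Then $\operatorname{tr}(\mathbf O\mathbf A)=\|\mathbf A\|_{S_1}$. Also $\|\mathbf I-\mathbf O\|_F^2\le8r$, because $\dim L\le2r$ and $\mathbf O$ moves a unit vector by at most 2. By (3),

$$\|\mathbf A+\mathbf H\|_{S_1}\ge\operatorname{tr}\big(\mathbf O(\mathbf A+\mathbf H)\big)=\|\mathbf A\|_{S_1}+\|\mathbf H\|_{S_1}-\operatorname{tr}\big((\mathbf I-\mathbf O)\mathbf H\big).$$

By Cauchy–Schwarz, the last trace is at most $\sqrt{8r}\,\|\mathbf H\|_F\le3\sqrt r\,\|\mathbf H\|_F$. ∎

**Proof of Theorem 1.** Let $R(\mathcal W,\mathcal V)=\lambda\|\mathcal W\|_{S_1}+\mu\|\mathcal V\|_1$, $\Theta=(\mathcal W^*,\mathcal V^*)$ and $E=(\Delta,\mathcal D)$. Up to an additive constant, the objective at $\Theta+tE$ is

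$$\tfrac12t^2q^2-t\langle\mathcal Z,\Delta+\mathcal D\rangle+R(\Theta+tE),$$

and it is smallest at $t=1$. Compare $t=1$ with $t\in(0,1)$, using $R(\Theta+tE)\le(1-t)R(\Theta)+tR(\Theta+E)$. Dividing by $1-t$ and letting $t\to1$ gives

$$q^2\le\langle\mathcal Z,\Delta+\mathcal D\rangle+R(\Theta)-R(\Theta+E). \tag{10}$$

By (4) and $\langle\mathcal Z,\mathcal D\rangle\le\|\mathcal Z\|_\infty\|\mathcal D\|_1$, the inner product is at most $R(E)$. Hence

$$q^2\le R(\Theta)+R(E)-R(\Theta+E)\le3\lambda\rho\,\|\Delta\|_F+3\mu\sqrt s\,\|\mathcal D\|_F.$$

The last step is Lemma 1, applied with weight $\lambda/K$ to each pair $(\mathbf W^*_{(k)},\boldsymbol\Delta_{(k)})$, and with weight $\mu$ to the diagonal matrices that list the entries of $\mathcal V^*$ and $\mathcal D$. ∎

**Proof of Theorem 2.** By (5) and (6), $\|\Delta\|_F\le q/\kappa_1$ and $\|\mathcal D\|_F\le q/\kappa_2$. Theorem 1 then gives $q\le3(\lambda\rho/\kappa_1+\mu\sqrt s/\kappa_2)$. Substituting this into the same two inequalities yields (7) and (8). ∎

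**Remark.** A more careful choice of $\mathbf O$ lowers the factor 3 to 2 in Lemma 1 and in both theorems. Start from $\mathbf O=\mathbf I$. For $j=1,\dots,r$, if $\mathbf O\mathbf u_j\ne\mathbf v_j$, follow $\mathbf O$ by the reflection in the hyperplane $(\mathbf O\mathbf u_j-\mathbf v_j)^\perp$, as in Householder's QR factorization. This reflection sends $\mathbf O\mathbf u_j$ to $\mathbf v_j$ and fixes $\mathbf v_1,\dots,\mathbf v_{j-1}$. The final $\mathbf O$ is the identity on a subspace of codimension at most $r$, so $\|\mathbf I-\mathbf O\|_F^2\le4r$. With the factor 2, Lemma 1 is an equality when $\mathbf A=-\mathbf H$ is an orthogonal projector.

## 6 Conclusions

The separate error bounds for robust tensor decomposition follow from optimality along a line segment and one reverse triangle inequality. Proving that inequality takes only the singular value decomposition and Cauchy–Schwarz, and it treats the low-rank and sparse penalties together. The mode-wise projections of the original analysis appear in the statement of the assumption but play no part in the estimates. The assumption itself is used at only one point, the error pair.

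## Appendix: Proofs of the Supplementary Statements

**Proof of Proposition 1.** Take $K=2$ and $n_1=n_2=n>4(1+\beta_1)^2(1+\beta_2)^2$. Let $\mathfrak X$ be vectorization, $\mathcal W^*=\mathbf P=\mathbf 1\mathbf 1^\top/n$, and $\mathcal V^*=t\,\mathbf e_1\mathbf e_1^\top$ with $t>0$. The cone $\Omega$ does not depend on $t$.

The two unfoldings are transposes of each other, so we omit the mode index. We have $\mathbf H'=\mathbf P\mathbf H+(\mathbf I-\mathbf P)\mathbf H\mathbf P$. For $\mathbf H=\mathbf e_i\mathbf e_j^\top$, each of these two terms has trace norm at most $1/\sqrt n$. Hence $\|\mathbf H'\|_{S_1}\le2\|\mathbf H\|_1/\sqrt n$ for every $\mathbf H$. If $(-\mathbf H,\mathbf H)\in\Omega$, then

$$\|\mathbf H\|_1\le(1+\beta_2)|H_{11}|\le(1+\beta_2)\|\mathbf H\|_{S_1}\le(1+\beta_1)(1+\beta_2)\|\mathbf H'\|_{S_1}\le\frac{2(1+\beta_1)(1+\beta_2)}{\sqrt n}\|\mathbf H\|_1,$$

which forces $\mathbf H=0$. So $\|\mathcal A+\mathcal B\|_F$ has a positive minimum on the compact set of unit-norm pairs in $\Omega$. By homogeneity, (6) holds with positive constants independent of $t$.

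Now fix any $\boldsymbol\epsilon$ and any $0<\lambda<\mu$ above the stated thresholds. Since $\|\mathcal V\|_{S_1}\le\|\mathcal V\|_1$, replacing $(\mathcal W,\mathcal V)$ by $(\mathcal W+\mathcal V,0)$ strictly lowers the objective whenever $\mathcal V\ne0$. Therefore $\widehat{\mathcal V}=0$ and $\|\widehat{\mathcal V}-\mathcal V^*\|_F=t$, which is arbitrary. ∎

**Proof of Corollary 1.** This is the usual cone argument [1, 8]. Evaluate (9) at $(\Delta,\mathcal D)$, and call its left side $R''$ and the bracket on its right side $R'$. The matrices $\mathbf W^*_{(k)}$ and $\boldsymbol\Delta_k''$ have orthogonal row spaces and orthogonal column spaces, so their trace norms add. The $\ell_1$ norms of $\mathcal V^*$ and $\mathcal D_{S^c}$ also add. By the triangle inequality,

$$R(\Theta+E)\ge R(\Theta)+R''-R',\qquad R(E)\le R'+R''.$$

With the doubled thresholds, the inner product in (10) is at most $R(E)/2$. Thus $0\le\frac12(R'+R'')+R'-R''$, that is, $R''\le3R'$. So (6) holds at $(\Delta,\mathcal D)$, and the proof of Theorem 2 applies. ∎

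**Proof of Corollary 2.** An $a\times b$ matrix $\mathbf G$ of independent standard Gaussians satisfies $\Pr(\|\mathbf G\|_{S_\infty}>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$ for all $t>0$ [3, Theorem II.13]. Taking $t=m_k$ in mode $k$ shows that $\|\mathcal Z\|_{\rm mean}\le\lambda$ except with probability at most $\sum_ke^{-m_k^2/2}$. The scalar Gaussian tail bound and a union bound give $\Pr(\|\mathcal Z\|_\infty>\mu)\le2N^{-31}\le1/N$. Outside these events, apply Theorem 2. ∎

## References

[1] A. Agarwal, S. Negahban and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics*, 2012.

[2] P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 2009.

[3] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

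[4] P. Gong, J. Ye and C. Zhang. Robust multi-task feature learning. In *KDD*, 2012.

[5] Q. Gu, H. Gui and J. Han. Robust tensor decomposition with gross corruption. In *NIPS*, 2014.

[6] V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 2011.

[7] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 1960.

[8] S. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 2012.

[9] S. Oymak, K. Mohan, M. Fazel and B. Hassibi. A simplified approach to recovery conditions for low rank matrices. arXiv:1103.1178, 2011.

[10] B. Recht, M. Fazel and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 2010.

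[11] R. Tomioka, T. Suzuki, K. Hayashi and H. Kashima. Statistical performance of convex tensor decomposition. In *NIPS*, 2011.

[12] G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra and its Applications*, 1992.

[13] E. Yang and P. Ravikumar. Dirty statistical models. In *NIPS*, 2013.

[14] R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.
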